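# ON THE ELIMINATION OF CONSTRAINTS IN ABS-NORMAL NLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth equality constraints are coordinates of a local chart exactly when LICQ holds, and then they can be eliminated. We ask for the corresponding statement for the abs-normal NLPs of Hegerhorst-Schultchen and Steinbach, with data of class $C^d$, $1\le d\le\infty$. We show that the constraints, switching equations included, are coordinates of a local chart that has a $C^d$ abs-normal form together with its inverse if and only if no nonzero abnormal multiplier satisfies a two-sided normal growth condition. This requirement is weaker than LIKQ, and it makes the NLP locally equivalent to an unconstrained abs-normal problem. The main tool is a submersion theorem for abs-normal and for piecewise $C^d$ maps which assumes only that all matrices in Clarke's generalized Jacobian have full row rank. In particular, the level sets of such a map are locally Lipschitz manifolds. An example shows that the remaining coordinates cannot always be chosen smooth.

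*2020 Mathematics Subject Classification.* 49J52, 26B10, 90C30, 90C33.

*Key words and phrases.* Nonsmooth NLP, abs-normal form, kink qualification, implicit function theorem, submersion theorem, Lipschitz manifold.

## 1. Introduction

Griewank and Walther have developed a theory of unconstrained optimization for functions that are composed of smooth functions and absolute values [5, 6]. Hegerhorst-Schultchen and Steinbach have extended it to NLPs with constraints of this kind [9]. They derive optimality conditions under the linear independence kink qualification (LIKQ), which takes the place of the classical LICQ. Weaker qualifications and their relations to complementarity constrained programs (MPCCs) are studied in [7, 8].

In the smooth case LICQ has a second meaning. It holds exactly when the equality constraints can be completed to a local coordinate system, and in such coordinates the problem becomes unconstrained. This suggests a question about the abs-normal NLP. *When can its constraints be completed to a coordinate system without leaving the class of abs-normal functions?* Whenever this is possible, the constrained problem of [9] is locally an unconstrained problem of the type treated in [6].

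The nonsmooth implicit function theorems known to us leave two gaps. First, they yield solutions that are Lipschitz [1, 2, 12] or piecewise smooth [13, 15, 16], and a piecewise $C^d$ function need not have a $C^d$ abs-normal form. Second, they need a splitting into dependent and independent variables, which full row rank of Clarke's generalized Jacobian does not obviously provide. For this reason Jongen, Rückmann and Shikhman [11] prove that the feasible set of an MPCC is a Lipschitz manifold under a strong form of their Mangasarian–Fromovitz condition. Dorsch et al. [3] likewise impose a strong full rank assumption on piecewise smooth equations, namely the existence of a basis in which Clarke's inverse function theorem applies. They study the conjecture that it follows from full rank, and they prove this for three equations of min-type. For general compact convex families of surjective matrices such a basis need not exist [10].

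This paper closes both gaps. We show that the abs-normal class is closed under Lipschitz inversion (Theorem 14). We then show that full row rank of the generalized Jacobian suffices to complete an abs-normal or piecewise smooth map to a local chart of the same class (Theorem 18). No splitting is needed, and we give an example where none exists. For the constraints of the abs-normal NLP, switching equations included, the rank condition is also necessary (Theorem 21). It can be stated in terms of the tangential stationarity and normal growth conditions of [9].

Three classical ideas enter the proofs. These are exact penalization [2, Prop. 2.4.3], deformation along a segment as in Moser's method [14], and the fragmentation of a small perturbation into parts supported in charts, as in [4].

In Sect. 2 we recall the function classes and state the question precisely. Sect. 3 introduces the relevant kink qualification. Square systems are treated in Sect. 4 and underdetermined systems in Sect. 5. Sect. 6 concludes the paper.

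**Notation.** We fix $d\in\{1,2,\dots,\infty\}$ and assume $1\le m\le n$. The symbol $\partial_i$ stands for differentiation in the $i$-th argument. All norms are maximum norms, and $B(x,r)$ is the open ball, which is empty for $r=0$. Minima and maxima of vectors are taken componentwise. A map $\Phi$ is *$K$-injective* on a set $A$ if
$$\|x-x'\|\le K\|\Phi(x)-\Phi(x')\|\quad\text{for all }x,x'\in A.$$
Adding a map with Lipschitz constant at most $1/(2K)$ to a $K$-injective map gives a $2K$-injective map.

## 2. Problem Formulation

All statements in this paper are local. We say that a function belongs to a class *near* a point if its restriction to some open neighborhood does.

### 2.1. Function Classes.

**Definition 1** (Class $C^d_{\rm abs}$, [5, 6, 9])**.** A map $g$ with values in $\mathbb R^m$ belongs to $C^d_{\rm abs}$ if it has an *abs-normal form*
$$g(x)=c_{\mathcal E}(x,|z|),\qquad z=c_{\mathcal Z}(x,|z|)\in\mathbb R^s. \tag{1}$$
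Here $c_{\mathcal E}$ and $c_{\mathcal Z}$ are $C^d$ on an open set $D^x\times D^{|z|}$ with $0\in D^{|z|}$, and component $i$ of $c_{\mathcal Z}$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$. We write $z(x)$ for the resulting *switching variables*.

**Definition 2** (Class $PC^d$, [16])**.** A map $g$ belongs to $PC^d$ near $x^*$ if it is continuous there and finitely many $C^d$ maps $p_1,\dots,p_N$ exist such that $g(x)\in\{p_1(x),\dots,p_N(x)\}$ for all $x$ near $x^*$. The $p_i$ are called *pieces*. A piece is *essential* at $x$ if $x$ lies in the closure of the interior of $\{g=p_i\}$.

From now on $\mathcal F$ denotes either of the classes $C^d_{\rm abs}$ and $PC^d$.

**Lemma 3.** *Locally, $\mathcal F$ contains all $C^d$ maps and is closed under forming tuples, compositions, absolute values, minima and maxima. Moreover, $C^d_{\rm abs}\subset PC^d$.*

*Proof.* The closure properties are clear for $PC^d$. In (1), a switching variable that is nonzero at $x^*$ has constant sign nearby and can be removed by substitution. Hence we may assume $z(x^*)=0$ and shrink $D^{|z|}$ to a small box. Tuples and compositions are then obtained by concatenating switching systems. An absolute value needs at most one further switching variable, and minima and maxima reduce to absolute values. Finally, replacing $|z_i|$ with $\sigma_iz_i$ in (1) gives one $C^d$ piece for each $\sigma\in\{-1,1\}^s$. □

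Clarke's generalized Jacobian $\partial_Cg(x^*)$ is the convex hull of all limits of Jacobians $g'(x^k)$ with $x^k\to x^*$. The following facts are standard, see [16, Sect. 4.1 and Prop. 4.3.1].

**Lemma 4.** *Let $g\in PC^d$ near $x^*$, and let $p_1,\dots,p_N$ be those of its pieces that are essential at $x^*$. Then $g$ is Lipschitz near $x^*$, at every point near $x^*$ one of these pieces is essential, and*
$$\partial_Cg(x^*)=\operatorname{conv}\{p_1'(x^*),\dots,p_N'(x^*)\}.$$

The next example shows why results for $PC^d$ do not answer our question.

**Example 5** ($PC^d\ne C^d_{\rm abs}$ for $2\le d<\infty$)**.** Choose $F\in C^d(\mathbb R)$ with $1\le F''\le2$ such that $F^{(d)}$ is nowhere differentiable. The convex conjugate $F^*$ is $C^d$ as well. The function
$$q(x)=F(x_1)+F^*(x_2)-x_1x_2\ge0$$
vanishes exactly on the curve $\Gamma=\{x_2=F'(x_1)\}$, and its second derivative in $x_2$ is positive. Let $\varphi=q$ above $\Gamma$ and $\varphi=0$ elsewhere. Then $\varphi\in PC^d$. We claim that $\varphi$ is not in $C^d_{\rm abs}$ near any point of $\Gamma$.

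Call $\psi$ *tame* at $a\in\Gamma$ if $\psi=\psi_0+\kappa q$ near $a$, with $\psi_0\in C^d$ and $\kappa$ continuous. Suppose that such a $\psi$ vanishes on $\Gamma$ near $a$. Then so does $\psi_0$. So does its derivative in $x_2$, since otherwise the implicit function theorem would make $F'$ of class $C^d$ on an interval. Taylor's formula in $x_2$ now shows that $\psi_0/q$ extends continuously to $\Gamma$. Thus $\psi=\tilde\kappa q$ with $\tilde\kappa$ continuous. In particular, $\varphi$ is nowhere tame.

By the mean value theorem in integral form, a $C^d$ function of tame functions is tame. If $\psi$ is tame at $a$, then $|\psi|$ is tame at points of $\Gamma$ arbitrarily close to $a$. Indeed, either $\psi\ne0$ at such points, or $|\psi|=|\tilde\kappa|q$ near $a$. Tameness persists at nearby points of $\Gamma$. Induction over the switching variables therefore shows that every function in $C^d_{\rm abs}$ near $a$ is tame somewhere. This proves the claim.

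### 2.2. Abs-Normal NLP.

Let $f\in C^d$ and $g\in C^d_{\rm abs}$ be defined on an open subset of $\mathbb R^n$. Following [9], we consider
$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)=0 \tag{2}$$
and the associated *abs-normal NLP*
$$\min_{x,z}\ f(x)\quad\text{s.t.}\quad c(x,z):=\begin{pmatrix}c_{\mathcal E}(x,|z|)\\ c_{\mathcal Z}(x,|z|)-z\end{pmatrix}=0. \tag{3}$$
The constraint map $c$ takes values in $\mathbb R^{m+s}$ and belongs to $C^d_{\rm abs}$.

**Definition 6** (Straightening)**.** Let $g\in\mathcal F$ map a neighborhood of $x^*\in\mathbb R^n$ to $\mathbb R^m$. We say that $g$ can be *straightened in $\mathcal F$* at $x^*$ if a map $h\in\mathcal F$ with values in $\mathbb R^{n-m}$ exists such that $(g,h)$ is a homeomorphism from an open neighborhood of $x^*$ onto an open set, with inverse in $\mathcal F$. We speak of a *Lipschitz straightening* if $h$ and the inverse are only required to be Lipschitz.

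By Lemma 4, a straightening in $\mathcal F$ is a Lipschitz straightening.

## 3. FRKQ

Fix a feasible point $(x^*,z^*)$ of (3). Its signature is $\sigma^*=\operatorname{sign}(z^*)$ and its active switching set is $\alpha=\{i: z_i^*=0\}$. All partial derivatives are evaluated at $(x^*,|z^*|)$. For a multiplier $\lambda=(\lambda_{\mathcal E},\lambda_{\mathcal Z})\in\mathbb R^{m+s}$ we set
$$\nu^T=\lambda_{\mathcal E}^T\partial_2c_{\mathcal E}+\lambda_{\mathcal Z}^T\partial_2c_{\mathcal Z}.$$
The normal growth condition of [9] reads $\nu_i\ge|\lambda_{\mathcal Z,i}|$ for $i\in\alpha$. We drop the objective from the first order conditions and admit both signs of $\nu_i$.

**Definition 7** (Full Rank Kink Qualification, FRKQ)**.** We say that *FRKQ* holds at $x^*$ if $\lambda=0$ is the only solution of
$$\begin{aligned}
\lambda_{\mathcal E}^T\partial_1c_{\mathcal E}+\lambda_{\mathcal Z}^T\partial_1c_{\mathcal Z}&=0,\\
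\sigma_i^*\nu_i&=\lambda_{\mathcal Z,i},&& i\notin\alpha &&\text{(abnormal tangential stationarity)},\\
|\nu_i|&\ge|\lambda_{\mathcal Z,i}|,&& i\in\alpha &&\text{(two-sided normal growth)}.
\end{aligned}\tag{4}$$

This is Clarke's maximal rank condition for the map $c$. To see it, call $\sigma\in[-1,1]^s$ a *fractional signature* if $\sigma_i=\sigma_i^*$ for $i\notin\alpha$. With $\Sigma=\operatorname{diag}(\sigma)$ define
$$A(\sigma)=\begin{bmatrix}\partial_1c_{\mathcal E}&\partial_2c_{\mathcal E}\Sigma\\ \partial_1c_{\mathcal Z}&\partial_2c_{\mathcal Z}\Sigma-I\end{bmatrix},\qquad
J(\sigma)=\partial_1c_{\mathcal E}+\partial_2c_{\mathcal E}\Sigma\,[I-\partial_2c_{\mathcal Z}\Sigma]^{-1}\partial_1c_{\mathcal Z}.$$

**Lemma 8.** *The following statements are equivalent.*

(a) *FRKQ holds at $x^*$.*

(b) *Every matrix in $\partial_Cc(x^*,z^*)$ has rank $m+s$.*

(c) *$J(\sigma)$ has rank $m$ for every fractional signature $\sigma$.*

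*They hold in particular under LIKQ.*

*Proof.* Each fractional signature with entries $\pm1$ gives an essential piece of $c$ with Jacobian $A(\sigma)$. Since $A$ is affine in $\sigma$, Lemma 4 shows that $\partial_Cc(x^*,z^*)$ consists of all $A(\sigma)$ with fractional $\sigma$.

The equation $\lambda^TA(\sigma)=0$ consists of the first line of (4) and the equations $\sigma_i\nu_i=\lambda_{\mathcal Z,i}$. It holds for some fractional $\sigma$ exactly when $\lambda$ solves (4). Thus (a) and (b) are equivalent. The block $\partial_2c_{\mathcal Z}\Sigma-I$ is triangular and nonsingular with Schur complement $J(\sigma)$, so (b) and (c) are equivalent.

By [9, Lemmas 16 and 45], LIKQ says that the columns of $A(\sigma)$ belonging to $x$ and to the inactive switching variables already have rank $m+s$. These columns do not depend on $\sigma$. □

The following example will be taken up again in Sect. 5.

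**Example 9** (FRKQ without LIKQ)**.** Let $n=s=4$ and $z=x$, and consider the constraints
$$\begin{aligned}
g_1(x)&=2(|x_1|+|x_2|-|x_4|)-x_2-x_3-x_4=0,\\
g_2(x)&=2(|x_2|+|x_3|+|x_4|)+x_1+x_2-x_4=0.
\end{aligned}$$
LIKQ fails at $x^*=0$ because $m+|\alpha|=6>n$. Let $a_1,\dots,a_4$ be the vectors $(1,0)$, $(1,1)$, $(0,1)$, $(-1,1)$, and let $a_j^\perp$ be $a_j$ rotated by $\pi/2$. Column $j$ of $J(\sigma)$ is $2\sigma_ja_j+a_j^\perp$.

Given $0\ne\lambda\in\mathbb R^2$, one of the lines $\mathbb Ra_j^\perp$ encloses an angle of at most $\pi/8$ with $\lambda$. For this $j$ we have
$$2|\lambda^Ta_j|\le2\tan(\pi/8)\,|\lambda^Ta_j^\perp|<|\lambda^Ta_j^\perp|.$$
Hence $\lambda^TJ(\sigma)\ne0$ for all $\sigma\in[-1,1]^4$, and FRKQ holds.

## 4. Square Case

We first consider $m=n$, where straightening means inverting. The three lemmas below are stated in a form that also serves the general case.

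**Lemma 10.** *Let $\Phi\colon B(x,r)\subset\mathbb R^n\to\mathbb R^n$ be continuous and $K$-injective. Then $\Phi$ is a homeomorphism onto an open set that contains $B(\Phi(x),r/K)$.*

*Proof.* The image is open by invariance of domain, and the inverse is Lipschitz. Suppose that $\Phi(y^k)\to v\in B(\Phi(x),r/K)$. Then $(y^k)$ is a Cauchy sequence whose limit $y$ satisfies $\|y-x\|\le K\|v-\Phi(x)\|<r$, so $v=\Phi(y)$. Thus the image meets the connected set $B(\Phi(x),r/K)$ in a nonempty subset that is open and relatively closed. □

The next lemma provides finitely many smooth candidates for a local inverse.

**Lemma 11.** *Let $\Phi\in\mathcal F$ map a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$ with $\Phi(0)=0$, and let $K>0$. Then there are a neighborhood $W$ of $0$ and finitely many $C^d$ maps $\theta_k$ with $\theta_k(0)=0$ such that the following holds. If $y\in W$ and $\Phi$ is $K$-injective on some neighborhood of $y$, then $y=\theta_k(\Phi(y))$ for some $k$.*

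*Proof.* Let $\Phi_k$ be the pieces that are essential at $0$. For those with nonsingular $\Phi_k'(0)$ let $\theta_k$ be the local inverse, and for the others set $\theta_k=0$. Choose an open neighborhood $W$ on which Lemma 4 applies and which is so small that $\theta_k\circ\Phi_k$ is the identity on $W$ in the first case, and that no Jacobian $\Phi_k'(y)$ with $y\in W$ is $K$-injective in the second case.

Now let $y$ be as stated and let $\Phi_k$ be essential at $y$. Then $\Phi=\Phi_k$ on nonempty open sets arbitrarily close to $y$, and there $\Phi_k'$ is $K$-injective. Hence we are in the first case, and $y=\theta_k(\Phi_k(y))=\theta_k(\Phi(y))$. □

To select the correct candidate we penalize each one with a bound on its error.

**Lemma 12** (Selection)**.** *Let $y_k$ be finitely many vector valued maps and $R_k$ scalar functions, all in $\mathcal F$ near $0$. With $\mathbf 1=(1,\dots,1)^T$, the map*
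$$Y=\min_k\,(y_k+R_k\mathbf 1)$$
*belongs to $\mathcal F$ near $0$. If $\|y_k(x)-y\|\le R_k(x)$ for all $k$ and $R_k(x)=0$ for some $k$, then $Y(x)=y$.*

*Proof.* The first claim follows from Lemma 3. Under the stated assumption every term of the minimum is componentwise at least $y$, and one term equals $y$. □

**Remark 13.** The formula is defined on a full neighborhood of $0$, even if the error bounds hold only on a subset. This will allow us to work with partially defined inverses in Sect. 5.

For $\mathcal F=PC^d$ the following theorem is known [13, 15, 16]. We need it for $\mathcal F=C^d_{\rm abs}$.

**Theorem 14** (Inverse Functions)**.** *Let $\Phi\in\mathcal F$ map a neighborhood of $x^*\in\mathbb R^n$ to $\mathbb R^n$. Then $\Phi$ has a local inverse in $\mathcal F$ if and only if $\Phi$ is $K$-injective near $x^*$ for some $K$.*

*Proof.* Necessity holds because maps in $\mathcal F$ are locally Lipschitz. For sufficiency assume $x^*=0$ and $\Phi(0)=0$. A local inverse exists by Lemma 10. With the maps of Lemma 11 we have, for $v$ near $0$,
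$$\|\theta_k(v)-\Phi^{-1}(v)\|\le R_k(v):=K\|\Phi(\theta_k(v))-v\|,$$
and $R_k(v)=0$ for some $k$. Lemma 12 gives $\Phi^{-1}=\min_k(\theta_k+R_k\mathbf 1)\in\mathcal F$. □

**Corollary 15** (Implicit Functions)**.** *Let $g\in C^d_{\rm abs}$ map a neighborhood of $(u^*,y^*)\in\mathbb R^{n-m}\times\mathbb R^m$ to $\mathbb R^m$ with $g(u^*,y^*)=0$. Assume that the maps $g(u,\cdot)$, for $u$ near $u^*$, are $K$-injective on a common neighborhood of $y^*$. Then $g(u,y)=0$ has a locally unique solution $y(u)$, which belongs to $C^d_{\rm abs}$ near $u^*$.*

*Proof.* Since $g$ is Lipschitz, the map $(u,y)\mapsto(u,g(u,y))$ is $K'$-injective near $(u^*,y^*)$ for some $K'$. Apply Theorem 14 and evaluate the inverse at $(u,0)$. □

## 5. General Underdetermined Case

For $m<n$ the missing coordinates $h$ have to be constructed. We deform $g$ along a segment into one of its pieces, for which a linear $h$ exists, and we carry this $h$ back in small steps. Each step is a change of variables. It is assembled from charts in which fewer pieces occur, and these charts come from an induction on the number of pieces.

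### 5.1. Completable Maps.

The induction requires a statement about maps that select from given pieces only on part of their domain. We fix the following data on a neighborhood of $0\in\mathbb R^n$:

- $C^d$ maps $p_1,\dots,p_N$ to $\mathbb R^m$ with $p_i(0)=0$, such that every matrix in $\operatorname{conv}\{p_1'(0),\dots,p_N'(0)\}$ has rank $m$;
- an arbitrary map $g\in\mathcal F$ to $\mathbb R^m$ with $g(0)=0$.

These data determine the *selection set* and the *spread*,
$$S=\{x: g(x)\in\{p_1(x),\dots,p_N(x)\}\},\qquad \rho(x)=\max_{i,j}\|p_i(x)-p_j(x)\|.$$

**Definition 16** (Completable Map)**.** For $K\ge1$, a pair $(x,r)$ is *$K$-admissible* if
$$\|x\|\le1/K,\qquad 0<r\le1/K^2,\qquad \rho(x)\le r,\qquad B(x,Kr)\subset S.$$
A map $G\in\mathcal F$ from a neighborhood of $0$ to $\mathbb R^m$ is *completable* if there are $K\ge1$ and a map $h\in\mathcal F$ from a neighborhood of $0$ to $\mathbb R^{n-m}$ such that $(G,h)$ is defined and $K$-injective on $B(x,r)$ for every $K$-admissible pair $(x,r)$.

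The condition remains true when $K$ is increased, and for large $K$ it concerns only an arbitrarily small neighborhood of $0$. We may always assume $h(0)=0$. If two maps agree on $S$ near $0$, then one is completable exactly when the other is.

**Lemma 17.** *For all such data, $g$ is completable.*

*Proof.* The smooth map $p_1$ is completable, with any linear $h$ that completes $p_1'(0)$ to a nonsingular matrix. This settles the case $N=1$, where $g=p_1$ on $S$.

Let $N\ge2$ and assume the lemma for all data with fewer than $N$ maps $p_i$. Set
$$e=p_1-g,\qquad g_t=g+te\quad(0\le t\le1).$$
We fix $t$ and show that, for all sufficiently small $|\delta|$, the map $g_t+\delta e$ is completable if and only if $g_t$ is. Since $[0,1]$ is connected, $g_0=g$ and $g_1=p_1$, this proves the lemma.

Throughout, $L\ge1$ is a Lipschitz constant of all $p_j-g$ near $0$, and
$$T=\{x\in S: B(x,\rho(x))\subset S\}.$$

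*Step 1: Charts with fewer pieces.* Let $I$ be a nonempty proper subset of $\{1,\dots,N\}$. The Jacobians at $0$ of the maps $(1-t)p_i+tp_1$, $i\in I$, lie in the given convex hull. The induction hypothesis therefore applies to these maps together with $g_t$. It yields a map $h_I\in\mathcal F$ with $h_I(0)=0$ and a constant $K_0\ge1$, which we take to be the same for all $I$. Define
$$\rho_I=\max_{i,j\in I}\|p_i-p_j\|,\qquad \gamma_I=\min_{j\notin I}\|p_j-g\|,\qquad r_I=\frac{\gamma_I}{LK_0},\qquad w_I=\max(0,r_I-\rho_I).$$
These functions belong to $\mathcal F$ and vanish at $0$. On $S$ we have $w_I\le r_I\le\gamma_I\le\rho$.

Let $x\in T$ be near $0$ with $w_I(x)>0$. The ball $B(x,K_0r_I(x))$ has radius $\gamma_I(x)/L\le\rho(x)$, so it lies in $S$. By the choice of $L$, no $p_j$ with $j\notin I$ agrees with $g$ at a point of this ball. Hence the ball lies in the selection set of the smaller data. The spread of the smaller data at $x$ is $(1-t)\rho_I(x)\le r_I(x)$. Thus $(x,r_I(x))$ is $K_0$-admissible for them, and we obtain:
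$$(g_t,h_I)\text{ is }K_0\text{-injective on }B(x,w_I(x))\text{ for all }x\in T\text{ near }0. \tag{5}$$

*Step 2: Fragmentation of $e$.* Let $x\in S$ and $\omega=\sum_Iw_I(x)$. Arrange the numbers $\|p_j(x)-g(x)\|$ in increasing order as $0=a_1\le\dots\le a_N$. For $1\le k<N$ let $I$ consist of the indices of the first $k$ numbers. Then $\gamma_I(x)=a_{k+1}$ and $\rho_I(x)\le2a_k$. From $r_I\le\rho_I+w_I$ we get
$$a_{k+1}\le LK_0(2a_k+\omega).$$
By induction on $k$ it follows that
$$\|e(x)\|\le a_N\le\beta\omega,\qquad \beta:=(3LK_0)^{N-1}.$$
Enumerate the sets $I$ as $I_1,\dots,I_Q$, and for $l=0,\dots,Q$ put
$$b_l=\beta\,(w_{I_1}+\dots+w_{I_l}),\qquad e^l=\max\bigl(-b_l\mathbf 1,\ \min(e,b_l\mathbf 1)\bigr).$$
The maps $e^l$ belong to $\mathcal F$, vanish at $0$, and satisfy
$$e^0=0,\qquad e^Q=e\ \text{ on }S,\qquad \|e^l-e^{l-1}\|\le\beta w_{I_l}.$$
Let $L_1$ be a common Lipschitz constant of the $e^l$ near $0$. From now on $\delta$ is any number with
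$$|\delta|L_1\le\frac1{2K_0},\qquad |\delta|\beta\le\frac1{16K_0}.$$
The chain of maps $g_t+\delta e^l$ starts with $g_t$ and ends with a map that equals $g_t+\delta e$ on $S$. Let $G$ and $\tilde G$ be the members with indices $l-1$ and $l$, in either order. It remains to show that $\tilde G$ is completable if $G$ is.

*Step 3: A change of variables.* Write $w=w_{I_l}$, $\Phi=(G,h_{I_l})$ and $\tilde\Phi=(\tilde G,h_{I_l})$. Let $x\in T$ be near $0$. By (5) and the choice of $\delta$, both $\Phi$ and $\tilde\Phi$ are $2K_0$-injective on $B(x,w(x))$, and
$$\|\tilde\Phi(x)-\Phi(x)\|\le\frac{w(x)}{16K_0}.$$
If $w(x)>0$, Lemma 10 gives a unique point $\Psi(x)\in B(x,w(x))$ that $\Phi$ maps to $\tilde\Phi(x)$. If $w(x)=0$, set $\Psi(x)=x$. In both cases
$$\Phi(\Psi(x))=\tilde\Phi(x),\qquad \|\Psi(x)-x\|\le w(x)/8. \tag{6}$$

Let $x,x'\in T$ be near $0$ with $w(x)\ge w(x')$. If $\|x-x'\|\ge w(x)/2$, then (6) gives
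$$\|\Psi(x)-\Psi(x')\|\ge\|x-x'\|-w(x)/4\ge\|x-x'\|/2.$$
Otherwise both points lie in $B(x,w(x))$. With a Lipschitz constant $L_2$ of $\Phi$ near $0$, (6) then gives
$$\|x-x'\|\le2K_0\|\tilde\Phi(x)-\tilde\Phi(x')\|\le2K_0L_2\|\Psi(x)-\Psi(x')\|.$$
Hence $\Psi$ is $K_1$-injective on $T$ near $0$, where $K_1=\max(2,2K_0L_2)$.

*Step 4: Extension of $\Psi$ within $\mathcal F$.* Consider the residual
$$R(x,y)=2K_0\|\Phi(y)-\tilde\Phi(x)\|+4\max\bigl(0,\|y-x\|-w(x)/2\bigr).$$
For $x\in T$ near $0$ we have $R(x,\Psi(x))=0$ by (6), and
$$\|y-\Psi(x)\|\le R(x,y)\quad\text{for all }y\text{ near }0.$$
Indeed, if $\|y-x\|<w(x)$, the first term of $R$ gives this bound. Otherwise
$$\|y-\Psi(x)\|\le2\|y-x\|\le4\bigl(\|y-x\|-w(x)/2\bigr).$$

Apply Lemma 11 to $\Phi$ with the constant $2K_0$, and take as candidates $y_0(x)=x$ and $y_k=\theta_k\circ\tilde\Phi$ for $k\ge1$. If $w(x)=0$, then $\Psi(x)=y_0(x)$. If $w(x)>0$, then $\Phi$ is $2K_0$-injective on a neighborhood of $\Psi(x)$, so $\Psi(x)=y_k(x)$ for some $k\ge1$. Lemma 12 with $R_k(x)=R(x,y_k(x))$ now provides a map $Y\in\mathcal F$ on a full neighborhood of $0$ such that $Y(0)=0$ and $Y=\Psi$ on $T$ near $0$.

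*Step 5: Transport of the coordinates.* Let $G$ be completable with $h$ and $K$. Set $\tilde h=h\circ Y\in\mathcal F$ and $M=2+2L$. Choose $\tilde K\ge K\max(M,K_1)$ so large that the statements of Steps 3 and 4 hold on $B(0,2/\tilde K)$.

Let $(x,r)$ be $\tilde K$-admissible. Then $(x,Mr)$ is $K$-admissible. The spread $\rho$ has Lipschitz constant $2L$, so every $x'\in B(x,r)$ satisfies $\rho(x')\le(1+2L)r$. It follows that
$$B(x',\rho(x'))\subset B(x,Mr)\subset S,$$
and hence $x'\in T$. Moreover, $\Psi(x')\in B(x,Mr)$ by (6) and $w(x')\le\rho(x')$. On $B(x,r)$ we thus have
$$(\tilde G,\tilde h)=(G,h)\circ\Psi,$$
and this map is $KK_1$-injective there. Therefore $\tilde G$ is completable. □

### 5.2. Submersion Theorem.

**Theorem 18** (Submersions)**.** *Let $\mathcal F$ be $C^d_{\rm abs}$ or $PC^d$, and let $g\in\mathcal F$ map a neighborhood of $x^*\in\mathbb R^n$ to $\mathbb R^m$. Assume that every matrix in $\partial_Cg(x^*)$ has rank $m$. Then $g$ can be straightened in $\mathcal F$ at $x^*$. In particular, the level set of $g$ through $x^*$ is near $x^*$ a Lipschitz manifold of dimension $n-m$.*

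*Proof.* Assume $x^*=0$ and $g(0)=0$, and let $p_1,\dots,p_N$ be the pieces of $g$ that are essential at $0$. By Lemma 4 they satisfy the assumptions of Sect. 5.1, and $S$ is a neighborhood of $0$. Lemma 17 provides $h$ and $K$. Since $\rho(0)=0$, the pair $(0,r)$ is $K$-admissible for small $r>0$. Thus $(g,h)$ is $K$-injective near $0$, and Theorem 14 applies. □

As a consequence, the Mangasarian–Fromovitz condition of [11] suffices for the manifold property that is proved there under its strong form.

**Corollary 19** (MPCCs)**.** *Let $F_1,F_2\in C^d(\mathbb R^n,\mathbb R^m)$ and $x^*\in\Omega=\{x: 0\le F_1(x)\perp F_2(x)\ge0\}$. Assume that any vectors*
$$v_i\in\operatorname{conv}\{\nabla F_{j,i}(x^*): j\in\{1,2\},\ F_{j,i}(x^*)=0\},\qquad i=1,\dots,m,$$
*are linearly independent. Then $\Omega$ is near $x^*$ a Lipschitz manifold of dimension $n-m$ with a parametrization in $C^d_{\rm abs}$.*

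*Proof.* The set $\Omega$ is the zero set of $g=\min(F_1,F_2)\in C^d_{\rm abs}$. Row $i$ of any matrix in $\partial_Cg(x^*)$ lies in the $i$-th convex hull above, so Theorem 18 applies. □

We now show that Theorem 18 is not a consequence of the classical theorems applied in well chosen coordinates.

**Example 20** (No smooth completion for Example 9)**.** Here $\partial_Cg(0)$ consists of the matrices $J(\sigma)$ with $\sigma\in[-1,1]^4$, so $g$ can be straightened in $C^\infty_{\rm abs}$. Suppose that a Lipschitz straightening with $h\in C^1$ exists. A homeomorphism of a ball has constant orientation, and the Jacobians of $(g,h)$ in the open orthants are uniformly $K$-injective. Hence the sixteen determinants
$$D(\sigma)=\det\begin{bmatrix}J(\sigma)\\h'(0)\end{bmatrix},\qquad\sigma\in\{-1,1\}^4,$$
are nonzero and have the same sign.

Now draw $\sigma$ at random. With probability $3/4$ choose it uniformly among the six sign vectors with zero sum, and otherwise uniformly among all sixteen. Then $\mathbb E\,\sigma_i=0$ and $\mathbb E\,\sigma_i\sigma_j=-1/4$ for $i\ne j$. Every $2\times2$ minor of $J(\sigma)$ thus has the mean
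$$\mathbb E\det\bigl(2\sigma_ia_i+a_i^\perp,\ 2\sigma_ja_j+a_j^\perp\bigr)=-\det(a_i,a_j)+\det(a_i^\perp,a_j^\perp)=0.$$
Laplace expansion gives $\mathbb E\,D(\sigma)=0$, a contradiction.

Hence there is no $C^1$ coordinate system in which $g(x)=v$ can be solved locally and uniquely for two coordinates as Lipschitz functions of $v$ and the other two. In particular, the strong full rank assumption of [3] fails although full rank holds. The example is not of min-type, and we make no claim about the conjecture of [3] for that class.

### 5.3. Elimination of Constraints.

We can now answer the question raised in the introduction.

**Theorem 21** (Necessary and Sufficient Condition)**.** *Let $c_{\mathcal E}$ and $c_{\mathcal Z}$ be of class $C^d$ with $1\le d\le\infty$, and let $(x^*,z^*)$ be feasible for the abs-normal NLP (3). Then the following statements are equivalent.*

(a) *FRKQ holds at $x^*$.*

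(b) *The constraint map $c$ can be straightened in $C^d_{\rm abs}$ at $(x^*,z^*)$.*

(c) *The constraint map $c$ has a Lipschitz straightening at $(x^*,z^*)$.*

*Proof.* Lemma 8 and Theorem 18 show that (a) implies (b). Clearly (b) implies (c).

Assume (c). Then $\Phi=(c,h)$ is Lipschitz and $K$-injective near $(x^*,z^*)$. By the Arzelà–Ascoli theorem, a subsequence of the rescaled maps
$$(\xi,\zeta)\mapsto k\bigl[\Phi(x^*+\xi/k,\ z^*+\zeta/k)-\Phi(x^*,z^*)\bigr],\qquad k\to\infty,$$
converges locally uniformly to a Lipschitz map $(\bar c,\bar h)$ that is $K$-injective on all of $\mathbb R^{n+s}$. Here $\bar c$ is the directional derivative of $c$.

Suppose that $\lambda\ne0$ solves (4). The first two lines of (4) give
$$\lambda^T\bar c(\xi,\zeta)=\sum_{i\in\alpha}\bigl(\nu_i|\zeta_i|-\lambda_{\mathcal Z,i}\zeta_i\bigr).$$
Choose $b\in\mathbb R^{m+s}$ with $\lambda^Tb=1$ and signs $\tau_i\in\{-1,1\}$ with $\nu_i=\tau_i|\nu_i|$. For small $\varepsilon>0$ set
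$$c_\varepsilon=\bar c+\varepsilon b\sum_{i\in\alpha}\tau_i|\zeta_i|.$$
The map $(c_\varepsilon,\bar h)$ is $2K$-injective, and by Lemma 10 it is a homeomorphism of $\mathbb R^{n+s}$. It maps the set $V=\{\lambda^Tc_\varepsilon<0\}$ onto an open halfspace. Thus $V$ is nonempty and contractible.

On the other hand,
$$\lambda^Tc_\varepsilon=\sum_{i\in\alpha}\tau_iq_i(\zeta_i),\qquad q_i(\zeta_i)=(|\nu_i|+\varepsilon)|\zeta_i|-\tau_i\lambda_{\mathcal Z,i}\zeta_i.$$
Each $q_i$ is positively homogeneous, and by two-sided normal growth it is positive for $\zeta_i\ne0$. Let $j$ be the number of indices $i\in\alpha$ with $\tau_i=-1$. If $j=0$, then $V$ is empty. If $j\ge1$, we keep these $j$ variables fixed and scale all others to zero. This is a deformation retraction of $V$ onto $\mathbb R^j\setminus\{0\}$, which is not contractible. Both cases are impossible, so (a) holds. □

**Corollary 22** (Elimination)**.** *Let $x^*$ be feasible for (2) with $f\in C^d$ and $g\in C^d_{\rm abs}$. Assume that FRKQ holds at $x^*$, or that every matrix in $\partial_Cg(x^*)$ has rank $m$. Then there is a homeomorphism $X$ from a neighborhood of $(0,0)\in\mathbb R^m\times\mathbb R^{n-m}$ onto a neighborhood of $x^*$ such that*
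$$X(0,0)=x^*,\qquad g(X(v,u))=v,\qquad X,X^{-1}\in C^d_{\rm abs}.$$
*The map $u\mapsto X(0,u)$ is a bijection between the local minimizers near $0$ of the unconstrained abs-normal problem*
$$\min_{u\in\mathbb R^{n-m}}\ f(X(0,u))$$
*and the local minimizers of (2) near $x^*$.*

*Proof.* It suffices to straighten $g$ in $C^d_{\rm abs}$, to normalize the new coordinates so that they vanish at $x^*$, and to take the inverse map as $X$. Under the second assumption, Theorem 18 gives the straightening.

Under FRKQ, Theorem 21 gives $h\in C^d_{\rm abs}$ with $n-m$ components such that $(c,h)$ is $K$-injective near $(x^*,z^*)$. Since $c(x,z(x))=(g(x),0)$, the map $x\mapsto(g(x),h(x,z(x)))$ is $K$-injective near $x^*$. It belongs to $C^d_{\rm abs}$, and Theorem 14 applies. □

Two small examples mark the limits of these results.

**Example 23.** For $g(x)=|x_1|-|x_2|$ with $z=x$ we have $J(0)=0$, so FRKQ fails at the origin. The feasible set consists of two crossing lines and is not a manifold. All four matrices $J(\sigma)$ with $\sigma\in\{-1,1\}^2$ have full rank, so fractional signatures are really needed in Lemma 8.

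For $g(x)=x+2|z_1|-2|z_2|$ with $z_1=z_2=x$, FRKQ fails at the origin although $g(x)=x$. Thus the necessity in Theorem 21 concerns the full constraint map $c$ of (3). For the map $g$ alone, FRKQ is only sufficient.

## 6. Conclusion and Outlook

The two roles of the classical LICQ separate in the abs-normal setting. LIKQ provides the unique multiplier on which the optimality conditions of [9] rest. The weaker FRKQ is the exact condition under which the constraints of the abs-normal NLP, switching equations included, are local coordinates. It makes no difference whether these coordinates are required to be Lipschitz or of class $C^d_{\rm abs}$, and no order of differentiability is lost. The underlying submersion theorem holds for all piecewise $C^d$ maps whose generalized Jacobian has full row rank.

Our construction may use a very large number of switching variables, and we do not claim that the reduced problem satisfies LIKQ. It would be useful to know how many absolute values an elimination really requires. The induction in Lemma 17 also depends on having finitely many pieces, so the corresponding question for general Lipschitz maps is not addressed here.

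## References

[1] F. H. Clarke. On the inverse function theorem. *Pacific Journal of Mathematics*, 64(1):97–102, 1976.

[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[3] D. Dorsch, H. Th. Jongen, J.-J. Rückmann, and V. Shikhman. On the local representation of piecewise smooth equations as a Lipschitz manifold. *Journal of Mathematical Analysis and Applications*, 411(2):916–930, 2014.

[4] R. D. Edwards and R. C. Kirby. Deformations of spaces of imbeddings. *Annals of Mathematics*, 93(1):63–88, 1971.

[5] A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software*, 28(6):1139–1178, 2013.

[6] A. Griewank and A. Walther. First and second order optimality conditions for piecewise smooth objective functions. *Optimization Methods and Software*, 31(5):904–930, 2016.

[7] L. C. Hegerhorst-Schultchen, C. Kirches, and M. C. Steinbach. Relations between abs-normal NLPs and MPCCs. Part 1: Strong constraint qualifications. arXiv:2007.14654, 2020.

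[8] L. C. Hegerhorst-Schultchen, C. Kirches, and M. C. Steinbach. Relations between abs-normal NLPs and MPCCs. Part 2: Weak constraint qualifications. arXiv:2007.14653, 2020.

[9] L. C. Hegerhorst-Schultchen and M. C. Steinbach. On first and second order optimality conditions for abs-normal NLP. Preprint, March 6, 2019.

[10] A. F. Izmailov. On a problem of existence of a nondegeneracy subspace for a convex compact family of epimorphisms. In *Theoretical and Applied Problems of Nonlinear Analysis*. Computing Center of the Russian Academy of Sciences, Moscow, 2010. In Russian.

[11] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman. On stability of the feasible set of a mathematical problem with complementarity problems. *SIAM Journal on Optimization*, 20(3):1171–1184, 2009.

[12] B. Kummer. An implicit-function theorem for $C^{0,1}$-equations and parametric $C^{1,1}$-optimization. *Journal of Mathematical Analysis and Applications*, 158(1):35–46, 1991.

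[13] L. Kuntz and S. Scholtes. Structural analysis of nonsmooth mappings, inverse functions, and metric projections. *Journal of Mathematical Analysis and Applications*, 188(2):346–386, 1994.

[14] J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120(2):286–294, 1965.

[15] D. Ralph and S. Scholtes. Sensitivity analysis of composite piecewise smooth equations. *Mathematical Programming*, 76(3):593–612, 1997.

[16] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, New York, 2012.
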